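\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\WA}{\overline{W}_{\!A}}
\newcommand{\WB}{\overline{W}_{\!B}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tv}{\tilde{v}}

\title{A Rank-One Proof of the Recovery Guarantee\\ for Differential Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DiSC algorithm of Sristi, Mishne and Jaffe looks for groups of nodes that form a community in one graph but not in another. Its theoretical guarantee concerns two stochastic block models, in which $s=l^\alpha$ nodes split off from a block of size $l+s$. We give a short, self-contained proof of this guarantee. In the absence of noise, the operator in question has rank one, and its eigenvector is an explicit two-valued vector on the block that splits. A single matrix identity then controls the noise. The proof uses no eigenvalue or eigenvector of the three-block model. It bounds the relative number of errors by $C(p-q)^{-2}l^{1-2\alpha}$ for all $1/2<\alpha<1$, with probability at least $1-e^{-l}$. This is the original rate for $\alpha\le 2/3$ and a faster one for $\alpha>2/3$.
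\end{abstract}

\section{Introduction}

When the same features are measured under two conditions, the difference between the conditions may lie in how the features group together. For example, brain regions that act as one network during a task may separate into two networks during another. To find such groups, Sristi, Mishne and Jaffe \cite{disc} introduced DiSC, which builds a graph on the features for each condition and projects the leading eigenvectors of one graph out of the other. Their main theorem states that, for a pair of stochastic block models, thresholding the leading eigenvector of the projected matrix recovers almost all of a newly formed community.

The proof in \cite{disc} passes through the third eigenvector of the expected weight matrix of the three-block graph. A perturbation analysis of a $3\times3$ matrix shows that this vector is near the normalized indicator of the new community. Three auxiliary lemmas then serve to show that it is also near the computed vector. They are needed because the algorithm projects out eigenvectors of one graph, whereas the reference vector is obtained by projecting out eigenvectors of the other. We know of no other proof of the theorem.

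Two further lines of work are relevant here. The first concerns spectral clustering of a single block model \cite{rohe,lei}, \cite[Sec.~4.5]{vershynin}. There, one bounds the noise in spectral norm, applies the Davis--Kahan theorem \cite{dk,yu}, and counts the coordinates that moved far. Both \cite{disc} and this paper follow that scheme.

The second line develops differential operators related to DiSC. Yang et al.\ \cite{yang} motivate their operator with an idealized example, in which the subdivision of a cluster is carried by vectors orthogonal to the shared cluster indicators. Yoffe, Moscovich and Jaffe \cite{delve} prove convergence of differential vectors under a product manifold model. Yoffe et al.\ \cite{sparcd} compare a filtered operator with its population counterpart by the Davis--Kahan theorem, for a fixed number of nodes and assuming consistency and an eigengap. The viewpoints of \cite{yang} and \cite{sparcd} are close to ours, but these results do not bound the number of errors in the block model.

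In this paper we take as reference the vector that the algorithm itself would return if both graphs were noiseless. This has three consequences: 1) the reference vector is found exactly, in two lines, because the noiseless operator has rank one; 2) the projections to be compared come from the same graph, so one identity replaces the three auxiliary lemmas; 3) there is no approximation error to balance against the noise, so the two regimes of the original theorem merge into one.

Sec.~\ref{sec:problem} describes the model and the guarantee to be proved. Sec.~\ref{sec:sbm} derives the guarantee from two lemmas, and Sec.~\ref{sec:discussion} discusses the result. Appendix~\ref{app:proofs} proves the two lemmas, as well as the two standard tools on which they rely.

\section{Problem formulation}\label{sec:problem}

Fix integers $1\le s\le l$ and probabilities $0\le q<p\le1$, and write $\delta=p-q$. A set of $n=2l+s$ nodes is divided into groups $\omega,\beta,\gamma$ of sizes $l,l,s$. (The first group is called $\alpha$ in \cite{disc}; we reserve that letter for the exponent.) The graph $G_A$ has the two communities $\omega$ and $\beta\cup\gamma$, and the graph $G_B$ has the three communities $\omega$, $\beta$ and $\gamma$.

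The weight matrices $W_A,W_B$ are symmetric. In each of them, the entries above the diagonal are independent Bernoulli variables, with mean $p$ inside a community and $q$ across communities. The diagonal entries may be any numbers in $[0,1]$, so self-loops can be included or omitted. The two graphs need not be independent of each other.

Let $e_\omega,e_\beta,e_\gamma$ be the indicator vectors of the groups, let $h=e_\beta+e_\gamma$, and let $\mathbf 1=e_\omega+h$. Off the diagonal, the expectations of $W_A$ and $W_B$ agree with
\begin{equation}\label{eq:means}
\WA=q\,\mathbf 1\mathbf 1^T+\delta\,(e_\omega e_\omega^T+hh^T),
\qquad
\WB=\WA+\Delta,
\qquad\text{where}\quad
\Delta=-\delta\,(e_\beta e_\gamma^T+e_\gamma e_\beta^T).
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Eigenvectors are orthonormal, and the leading ones are those with the largest eigenvalues, with ties broken arbitrarily.

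The estimator analyzed in \cite{disc} is as follows. Let $\tQ$ be the projection onto the orthogonal complement of the two leading eigenvectors of $W_A$, and let $\tv$ be the leading eigenvector of $\tQ W_B\tQ$. (These are $Q_{W_A}$ and $\tilde v_\gamma$ in \cite{disc}.) Set
\begin{equation}\label{eq:estimator}
\hat\gamma=\Big\{i:\ \tv_i\ge\frac1{2\sqrt s}\Big\},
\qquad
N_\epsilon=|\hat\gamma\setminus\gamma|+|\gamma\setminus\hat\gamma|.
\end{equation}
Theorem~1 of \cite{disc} states that for $s=l^\alpha$ and large $l$, with probability at least $1-e^{-l}$,
\begin{equation}\label{eq:original}
\frac{N_\epsilon}{s}\le
\begin{cases}
C_2(p,q)\,l^{1-2\alpha}, & 1/2<\alpha\le2/3,\\
C_3(p,q)\,l^{\alpha-1}, & 2/3<\alpha<1.
\end{cases}
\end{equation}
An eigenvector is defined only up to sign, and the statement implicitly refers to the appropriate one of $\pm\tv$. We specify this sign below, and also treat a version of \eqref{eq:estimator} that does not depend on it.

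\section{Two stochastic block models}\label{sec:sbm}

We first solve the noiseless problem, then bound the effect of the noise, and finally count the errors.

\medskip
\noindent\textbf{Step 1:} The noiseless counterpart of $\tQ$ is the projection $Q$ onto the orthogonal complement of $\operatorname{span}(e_\omega,h)$. It subtracts from a vector its mean on each community of $G_A$. In particular, it maps $e_\beta$ and $e_\gamma$ to opposite vectors, and so collapses $\Delta$ to rank one.

\begin{lemma}\label{lem:rank_one}
We have $Q\WB Q=Q\Delta Q=\lambda uu^T$, where the unit vector $u$ and the eigenvalue $\lambda$ are
\[
u=\frac{l\,e_\gamma-s\,e_\beta}{\sqrt{ls(l+s)}},
\qquad
\lambda=\frac{2\delta ls}{l+s}\ge\delta s.
\]
\end{lemma}

\noindent\textbf{Step 2:} The noise in each graph has norm $O(\sqrt l)$. It moves the projection by $O(1/(\delta\sqrt l))$, and the projection acts on the matrix $\Delta$, whose norm is at most $\delta l$. The total perturbation is therefore still $O(\sqrt l)$, to be compared with $\lambda\ge\delta s$.

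\begin{lemma}\label{lem:noise}
Choose the sign of $\tv$ so that $u^T\tv\ge0$. With probability at least $1-e^{-l}$,
\[
\|\tv-u\|\le\frac{140\sqrt l}{\delta s}.
\]
\end{lemma}

\noindent\textbf{Step 3:} Every entry of $u$ is on the correct side of the threshold, with a margin of order $1/\sqrt s$. Together with Lemma~\ref{lem:noise}, this gives the theorem.

\begin{theorem}\label{thm:main}
Let $1\le s\le l$, and choose the sign of $\tv$ as in Lemma~\ref{lem:noise}. With probability at least $1-e^{-l}$,
\begin{equation}\label{eq:main}
\frac{N_\epsilon}{s}\le\frac{C}{(p-q)^2}\cdot\frac{l}{s^2},
\qquad C=700^2.
\end{equation}
In particular, \eqref{eq:original} holds with $C_2(p,q)=C_3(p,q)=C/(p-q)^2$. If $s\le l/4$, then \eqref{eq:main} also holds when $\tv_i$ is replaced by $|\tv_i|$ in \eqref{eq:estimator}, in which case no sign has to be chosen.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
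For $i\in\gamma$ we have $u_i=\sqrt{l/(s(l+s))}\ge1/\sqrt{2s}$, and for $i\notin\gamma$ we have $u_i\le0$. Since $1/\sqrt2-1/2>1/5$, a misclassified node satisfies $|\tv_i-u_i|\ge1/(5\sqrt s)$. Hence
\[
\frac{N_\epsilon}{25s}\le\|\tv-u\|^2,
\]
and Lemma~\ref{lem:noise} gives \eqref{eq:main}. For $s=l^\alpha$ we have $l/s^2=l^{1-2\alpha}$, which is at most $l^{\alpha-1}$ when $\alpha\ge2/3$. This proves \eqref{eq:original}.

If $s\le l/4$, then $|u_i|\le\sqrt s/l\le1/(4\sqrt s)$ for $i\notin\gamma$. A node misclassified by thresholding $|\tv_i|$ therefore also satisfies $|\tv_i-u_i|\ge1/(5\sqrt s)$, and the same count applies.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

We derived the guarantee for DiSC from the fact that its noiseless operator has rank one. The formula for $u$ also explains the second regime in \eqref{eq:original}. The errors in \cite{disc} are counted through the distance from $\tv$ to $e_\gamma/\sqrt s$, and even without noise the square of this distance is
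\[
\big\|u-e_\gamma/\sqrt s\big\|^2=2-2\sqrt{l/(l+s)},
\]
which is of order $s/l=l^{\alpha-1}$. This discrepancy, however, moves no entry across the threshold. Once it is left out of the count, the bound decreases with $s$ all the way to $s=l$.

Like the original theorem, our result concerns the weight matrices rather than the random-walk matrices used in the practical algorithm, and its threshold depends on $s$. Carrying the argument over to the normalized matrices and to a threshold chosen from the data is a natural next step.

\appendix

\section{Proofs of Lemmas \ref{lem:rank_one} and \ref{lem:noise}}\label{app:proofs}

\subsection{Preliminaries}

Both tools in this subsection are standard, and \cite{disc} quotes versions of them from the literature. We include proofs so that all constants can be checked.

\paragraph{The Davis--Kahan theorem.}
Only the case of a low-rank matrix is needed; see \cite{dk,lei,yu} for related forms.

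\begin{lemma}\label{lem:dk}
Let $M$ be positive semidefinite of rank $d$, with all nonzero eigenvalues at least $\mu>0$, and let $\tM$ be symmetric with $\|\tM-M\|\le\varepsilon$. Let $P$ and $\widetilde P$ be the orthogonal projections onto the spans of the $d$ leading eigenvectors of $M$ and $\tM$. Then
\[
\|(I-\widetilde P)M\|\le2\varepsilon
\qquad\text{and}\qquad
\|P-\widetilde P\|\le2\varepsilon/\mu.
\]
\end{lemma}

\begin{proof}
By Weyl's inequality, the ordered eigenvalues of $M$ and $\tM$ differ by at most $\varepsilon$. Thus all but the $d$ leading eigenvalues of $\tM$ lie in $[-\varepsilon,\varepsilon]$, so $\|(I-\widetilde P)\tM\|\le\varepsilon$, and the first bound follows. Multiplying on the right by the pseudoinverse of $M$ gives $\|(I-\widetilde P)P\|\le2\varepsilon/\mu$.

Write $P=UU^T$ and $\widetilde P=\tU\tU^T$, where $U$ and $\tU$ each have $d$ orthonormal columns. The matrix $R=\tU^TU$ is square, so
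\[
\|\widetilde P(I-P)\|^2=\|I-RR^T\|=\|I-R^TR\|=\|(I-\widetilde P)P\|^2.
\]
For any $x$, the two terms of $(P-\widetilde P)x=(I-\widetilde P)Px-\widetilde P(I-P)x$ are orthogonal. Their norms are at most $(2\varepsilon/\mu)\|Px\|$ and $(2\varepsilon/\mu)\|(I-P)x\|$, which proves the second bound.
\end{proof}

\paragraph{Concentration of the weight matrices.}
The proof is the usual net argument \cite[Sec.~4.4]{vershynin}.

\begin{lemma}\label{lem:concentration}
With probability at least $1-e^{-l}$, both $\|W_A-\WA\|$ and $\|W_B-\WB\|$ are at most $7\sqrt l$.
\end{lemma}

\begin{proof}
The diagonal part of either difference has norm at most $1\le\sqrt l$. Let $E$ be its off-diagonal part. Hoeffding's inequality \cite{hoeffding} states that a sum of independent centered variables, confined to intervals of lengths $c_k$, exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_k c_k^2)$. For a unit vector $x$, it applies to $x^TEx=\sum_{i<j}2x_ix_jE_{ij}$ with $\sum_k c_k^2=\sum_{i<j}4x_i^2x_j^2\le2$. Hence
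\[
\Pr\big(|x^TEx|>3\sqrt l\big)\le2e^{-9l}.
\]
The unit sphere in $\mathbb R^n$ has a $1/4$-net $\mathcal N$ with at most $9^n\le729^l$ points \cite[Cor.~4.2.13]{vershynin}. Since $|x^TEx-y^TEy|\le2\|E\|\|x-y\|$ for unit vectors $x,y$, we have $\|E\|\le2\max_{x\in\mathcal N}|x^TEx|$. By a union bound, $\|E\|\le6\sqrt l$ for both graphs, except with probability at most $4\cdot729^l e^{-9l}$. This is at most $e^{-l}$ because $4\cdot729<e^8$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rank_one}}

\begin{proof}
The projection $Q$ annihilates $e_\omega$, $h$ and $\mathbf 1$. Therefore $Q\WA=0$ and
\[
-Qe_\beta=Qe_\gamma=e_\gamma-\frac{s}{l+s}\,h=\sqrt{\frac{ls}{l+s}}\;u.
\]
By \eqref{eq:means}, $Q\WB Q=Q\Delta Q=2\delta\,(Qe_\gamma)(Qe_\gamma)^T=\lambda uu^T$. Finally, $\lambda\ge\delta s$ because $s\le l$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
Put $\eta=7\sqrt l$ and work on the event of Lemma~\ref{lem:concentration}. By \eqref{eq:means}, the matrix $\WA$ vanishes on the orthogonal complement of $\operatorname{span}(e_\omega,h)$, and $x^T\WA x\ge\delta l\|x\|^2$ for $x$ in this span. Lemma~\ref{lem:dk}, applied to $\WA$ and $W_A$ with $d=2$, gives
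\[
\|\tQ\WA\|\le2\eta,
\qquad
\|\tQ-Q\|\le\frac{2\eta}{\delta l}.
\]
By Lemma~\ref{lem:rank_one} and $\WB=\WA+\Delta$,
\begin{equation}\label{eq:identity}
\tQ W_B\tQ-\lambda uu^T
=\tQ(W_B-\WB)\tQ+\tQ\WA\tQ+(\tQ-Q)\Delta\tQ+Q\Delta(\tQ-Q).
\end{equation}
The vectors $e_\beta$ and $e_\gamma$ are orthogonal, so $\|\Delta\|=\delta\sqrt{ls}\le\delta l$. The four terms on the right of \eqref{eq:identity} thus have norms at most $\eta$, $2\eta$, $2\eta$ and $2\eta$. Lemma~\ref{lem:dk}, applied to $\lambda uu^T$ and $\tQ W_B\tQ$ with $d=1$ and $\varepsilon=7\eta$, gives
\[
\|uu^T-\tv\tv^T\|\le\frac{14\eta}{\delta s}.
\]
With $c=u^T\tv\in[0,1]$, we have $\|\tv-u\|^2=2(1-c)\le2(1-c^2)=2\|(uu^T-\tv\tv^T)u\|^2$. Hence
\[
\|\tv-u\|\le\frac{14\sqrt2\,\eta}{\delta s}\le\frac{140\sqrt l}{\delta s}.\qedhere
\]
\end{proof}

\end{document}
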